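# Minimax bias of depth estimators in multivariate settings

Claude

*Autonomous unpublished manuscript*

## Abstract

Huber proved that the univariate median minimizes the maximum asymptotic bias under contamination. Its depth-based extensions have about twice its bias and break down at $1/3$, which has been regarded as a defect of halfspace depth. We prove that, over the semiparametric models in which these estimators are Fisher consistent, no estimator does better. When bias is measured by the loss of depth under the uncontaminated distribution, Tukey's median, the deepest scatter matrix and the deepest multivariate regression fit are exactly minimax. This holds at every contamination level and in every dimension greater than one. For a univariate response and a known design, the optimal bound is $p/(p+1)$ times that of the deepest fit. For the usual Mahalanobis bias over centrosymmetric distributions, the minimax value has order $\varepsilon/\sqrt{1-3\varepsilon}$, uniformly in the dimension, and is infinite for $\varepsilon\ge1/3$. Thus the variation gauge does not determine the optimal bias. It fails even at a known unimodal elliptical distribution, where we show that no affine equivariant estimator attains the bound of He and Simpson.

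## 1. Introduction

The theory of bias robustness began with an optimality theorem. Huber (1964) showed that the median has the smallest maximum asymptotic bias among translation equivariant estimators. The same estimator is optimal at every symmetric unimodal distribution and at every contamination level $\varepsilon$.

Several results address this question in higher dimensions: Donoho and Liu (1988) and He and Simpson (1993) obtained lower bounds from the variation gauge, which compares two parameter values that contamination makes indistinguishable; Martin, Yohai and Zamar (1989) and Adrover (1998) found minimax estimators of regression and scatter within restricted classes; Maronna and Yohai (1993) and Adrover and Yohai (2002) showed that affine equivariant projection estimators come within a factor of about two of the gauge bound; Gupta, Hopkins and Price (2024) showed that Jung's constant separates multivariate from univariate robust mean estimation under a known covariance bound.

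Depth provides the most direct extensions of the median. The maximum bias of Tukey's median was computed by Chen and Tyler (2002), that of the deepest regression fit by Adrover, Maronna and Yohai (2002), and that of the deepest scatter matrix by Adrover and Ruiz (2025). All three curves are governed by $\varepsilon/(1-\varepsilon)$ and diverge at $1/3$. The curve of the univariate median is governed by half of that quantity.

Chen, Gao and Ren (2018) and Gao (2020) proved that depth estimators are rate optimal, with unspecified constants. Zhu, Jiao and Steinhardt (2020) compared Tukey's median with a minimum distance estimator of higher breakdown point. Adrover and Ruiz (2025) placed the maximum bias curves inside the error bounds of Chen, Gao and Ren, and closed by arguing that the variation gauge determines the optimal behavior. To our knowledge, no exact bias optimality theorem is known for any of these multivariate depth estimators.

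We prove such a theorem. A median is meant to work without knowledge of the shape of the central distribution, so we let that shape vary. The level $\varepsilon/(1-\varepsilon)$ and the breakdown point $1/3$ then belong to the estimation problem itself. Our lower bounds use three central distributions, placed along the sides of a triangle, which share one contaminated version. Simplex configurations were used by Zhu, Jiao and Steinhardt to break Tukey's median, and by Gupta, Hopkins and Price for lower bounds on mean estimation. Here they yield bounds for all estimators that match the depth estimators exactly.

Section 2 describes the models and the bias. Section 3 gives the minimax theorem for location, scatter and multivariate regression. Section 4 treats univariate regression. Section 5 deals with the Mahalanobis bias and the breakdown point, and Section 6 with finite samples. Section 7 shows that the gauge bound also fails at unimodal models. All proofs are in the Appendix.

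## 2. Depth and maximum bias in several statistical models

Throughout, $0<\varepsilon<1$ and
$$
\eta=\frac{\varepsilon}{1-\varepsilon},\qquad 
\mathcal P_\varepsilon(P_0)=\{(1-\varepsilon)P_0+\varepsilon H: H\text{ any distribution}\}.
$$
We call a family of distributions *$\varepsilon$-confusable* if their neighborhoods have a common element $P$. This happens exactly when some measure $Q$ of mass at most $1+\eta$ dominates all of them setwise. In one direction, take $Q=P/(1-\varepsilon)$. In the other, enlarge $Q$ to mass $1+\eta$ and normalize it.

The location, scatter and regression depths are
$$
\begin{aligned}
D_T(\theta,P)&=\inf_{\|u\|=1}P(u^tX\ge u^t\theta),\\
D_S(\Gamma,P)&=\inf_{\|u\|=1}\min\{P(|u^tX|^2\le u^t\Gamma u),\,P(|u^tX|^2\ge u^t\Gamma u)\},\\
D_{MR}(B,P)&=\inf_{U\ne0}P(\langle U^tX,\,Y-B^tX\rangle\ge0).
\end{aligned}
$$
Here $X\in\mathbb R^p$, $Y\in\mathbb R^m$, $\Gamma$ is positive definite, and $B,U\in\mathbb R^{p\times m}$. For $m=1$, $D_{MR}$ is the regression depth of Rousseeuw and Hubert (1999). In regression, the design distribution $G$ is always assumed to satisfy $G(b^tX=0)=0$ for every $b\ne0$.

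We consider the following models.

- **Location.** $\mathcal M_L$ consists of the distributions with a density that are centrosymmetric about some $\mu$.
- **Scatter.** $\mathcal M_S$ consists of the distributions with a density, centrosymmetric about $0$, for which some positive definite $\Gamma_0$ makes $u^t\Gamma_0u$ a median of $|u^tX|^2$ for all $u$. It contains all centered elliptical densities.
- **Multivariate regression.** In $\mathcal M_{MR}(G)$ we have $X\sim G$. For some $B_0$, the conditional law of $Y-B_0^tX$ given $X$ has a centrosymmetric density.
- **Univariate regression.** In $\mathcal M_R(G)$ we have $X\sim G$ and $m=1$. For some $\beta_0$, $X^t\beta_0$ is a conditional median of $Y$.

In each model the true parameter $\theta_0$ has depth at least $1/2$, with equality in the first three. For the corresponding depth $D$, define the *depth bias* of $\theta$ and the maximum depth bias of a functional $T$ by
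$$
b_D(\theta,P_0)=\frac12-D(\theta,P_0),\qquad
B_D(T,\varepsilon,\mathcal M)=\sup_{P_0\in\mathcal M}\ \sup_{P\in\mathcal P_\varepsilon(P_0)}b_D(T(P),P_0).
$$

The depth bias is affine invariant. It expresses the usual bias on the probability scale, on which different central distributions can be compared. At a normal distribution,
$$
b_D(\theta,P_0)=\Phi\big(\|\Sigma^{-1/2}(\theta-\mu)\|\big)-\frac12,\qquad
b_D(\Gamma,P_0)=2\max_j\Big|\Phi(\sqrt{l_j})-\frac34\Big|,
$$
where the $l_j$ are the eigenvalues of $\Sigma^{-1}\Gamma$. For location, $b_D=\eta$ therefore gives the curve $\Phi^{-1}\big(\frac{1+\varepsilon}{2(1-\varepsilon)}\big)$ of Chen and Tyler. For scatter, it gives the quantiles $\Phi^{-1}\big(\frac{3-\varepsilon}{4(1-\varepsilon)}\big)$ and $\Phi^{-1}\big(\frac{3-5\varepsilon}{4(1-\varepsilon)}\big)$ of Adrover and Ruiz. For $\varepsilon<1/2$, the univariate median has maximum depth bias $\eta/2$ at every member of $\mathcal M_L$.

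## 3. Minimax bias of the deepest estimators

We first recall that a deepest fit loses at most $\eta$ in depth. We then construct, in each model, three confusable distributions such that every parameter value loses almost this much at one of them. Each distribution has an informative part, made of two out of three fixed components. The rest of its mass is common, or nearly common, to all three distributions.

The first lemma is known. See Chen and Tyler (2002), Mizera (2002), and Lemma 6 of Adrover and Ruiz (2025).

**Lemma 1.** *Let $P_0$ belong to one of the four models and let $P\in\mathcal P_\varepsilon(P_0)$. If $D(\theta,P)\ge D(\theta_0,P)-\xi$, then $b_D(\theta,P_0)\le\eta+\xi/(1-\varepsilon)$.*

For $p\ge2$, let $z_1,z_2,z_3\in\mathbb R^p$ be the vertices of an equilateral triangle of side $2$. Let $\mu_i$ be the midpoint of the side opposite $z_i$, and let $n_i=(z_i-\mu_i)/\sqrt3$ be its inward unit normal. For $a\in[0,1]$ and $\tau,L>0$, put
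$$
P_i=\frac a2\sum_{j\ne i}N(z_j,\tau^2I)+(1-a)N(\mu_i,L^2I).\tag{1}
$$
These distributions are rigid motions of one another, and $P_i\in\mathcal M_L$ has center $\mu_i$.

**Lemma 2.** *The distributions (1) have the following properties.*

1. *They are dominated by a measure of mass at most $1+a/2+(1-a)/L$.*
2. *Under $P_i$, the variable $n_i^t(X-\mu_i)$ has law $aN(0,\tau^2)+(1-a)N(0,L^2)$.*
3. *Every $\theta$ satisfies $n_i^t(\theta-\mu_i)\ge1/\sqrt3$ for some $i$. For this $i$,*
$$D_T(\theta,P_i)\le\frac{1-a}2+\Phi\Big(-\frac1{\sqrt3\,\tau}\Big).$$

The scatter model is more rigid, because the medians of all squared projections must be given by one quadratic form. An identity for the Cauchy distribution meets this requirement in every dimension.

**Lemma 3.** *Let $p\ge2$, $0<a\le1$ and $0<\tau\le1/2$. There are $P_1,P_2,P_3\in\mathcal M_S$ that are rotations of one another and are dominated by a measure of mass $1+a/2$, such that*
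$$\min_iD_S(\Gamma,P_i)\le\frac{1-a}2+5\tau\qquad\text{for every }\Gamma .$$

**Lemma 4.** *Let $m\ge2$, $p\ge1$, $a\in[0,1]$ and $L,\gamma>0$. There are $H_1,H_2,H_3\in\mathcal M_{MR}(G)$, dominated by a measure of mass at most $1+a/2+1/L$, such that*
$$\min_iD_{MR}(B,H_i)\le\frac{1-a}2+\gamma\qquad\text{for every }B.$$
*If the model has an intercept, the errors can be taken independent of $X$.*

These lemmas give the main result.

**Theorem 1.** *Let $\mathcal M$ be $\mathcal M_L$ or $\mathcal M_S$ with $p\ge2$, or $\mathcal M_{MR}(G)$ with $m\ge2$. For every $\varepsilon$,*
$$
\inf_TB_D(T,\varepsilon,\mathcal M)=\min\Big\{\frac{\varepsilon}{1-\varepsilon},\frac12\Big\}.
$$
*The infimum is over all functionals, which need not be equivariant and may depend on $\varepsilon$ and $G$. The deepest estimator attains it for all $\varepsilon$ simultaneously.*

Any maximizer of the depth may be used. For $\varepsilon<1/3$ a maximizer exists, because depth is upper semicontinuous and Lemma 1 confines the search to a compact set. For $\varepsilon\ge1/3$ the upper bound $1/2$ is trivial.

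**Remark 1.** For location and scatter, the three distributions are affine images of a single one. An affine equivariant functional has the same maximum depth bias at each of them. Hence, given $\varepsilon$ and $\gamma>0$, there is one fully specified central distribution at which no affine equivariant functional improves on the deepest estimator by more than $\gamma$. For location it is a mixture of three normal distributions.

**Remark 2.** For $p\ge3$, Tukey's median is also exactly minimax over $\mathcal M_L$ for total variation neighborhoods of radius $\varepsilon$. The minimax depth bias is then $\min\{2\varepsilon,1/2\}$. On this scale, the barrier $1/4$ that Zhu, Jiao and Steinhardt (2020) found for Tukey's median applies to every estimator.

## 4. Minimax bias in univariate regression

With a scalar response the deepest fit can be improved, but only slightly. At each design point, we remove mass $1/2$ from each tail of the rescaled contaminated distribution $P/(1-\varepsilon)$. The remainder has total mass at most $\eta$, and we choose a fit that is deep in this remainder.

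**Theorem 2.** *For every $G$ and $\varepsilon$,*
$$
\inf_TB_D(T,\varepsilon,\mathcal M_R(G))\le\frac p{p+1}\cdot\frac{\varepsilon}{1-\varepsilon}.
$$
*Equality holds for all $\varepsilon\le1/3$ in polynomial regression, that is, when $X=(1,Z,\dots,Z^{p-1})^t$ with $Z$ uniform on $[0,1]$.*

For $p=1$ this is the value $\eta/2$ of the median. By Lemma 1, the deepest fit is within a factor $1+1/p$ of the best bound valid for all designs, although it uses neither $G$ nor $\varepsilon$.

The constant reflects the lower bound $1/(p+1)$ for maximal regression depth (Amenta et al., 2000; Mizera, 2002). The proof uses the voting argument of Greenberg (1979) and the moment curve example of Rousseeuw and Hubert (1999).

## 5. Mahalanobis bias and the breakdown point

The role of $1/3$ is not specific to the depth scale. Let $\mathcal M_L^2$ consist of the members of $\mathcal M_L$ with finite covariance matrix $\Sigma(P_0)$, and put
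$$
B^*(\varepsilon)=\inf_T\ \sup_{P_0\in\mathcal M_L^2}\ \sup_{P\in\mathcal P_\varepsilon(P_0)}
\big\|\Sigma(P_0)^{-1/2}\big(T(P)-\mu(P_0)\big)\big\|.
$$

**Theorem 3.** *For every $p\ge2$ and $\varepsilon<1/3$,*
$$
\frac{\varepsilon}{4\sqrt{1-3\varepsilon}}\le B^*(\varepsilon)\le\frac{9\,\varepsilon}{\sqrt{1-3\varepsilon}},
$$
*and Tukey's median has Mahalanobis bias at most $\sqrt{(1-\varepsilon)/(1-3\varepsilon)}$. For $\varepsilon\ge1/3$, $B^*(\varepsilon)=\infty$.*

Thus Tukey's median has the largest breakdown point that can hold uniformly over centrosymmetric distributions. It also has the best possible order of growth near that point.

Estimators with breakdown point $1/2$ have finite bias at each fixed central distribution, but this bias cannot be bounded over the model. The proof gives, for every $K$, a mixture of two normal distributions at which every affine equivariant estimator has maximum bias above $K$ when $\varepsilon=1/3$.

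**Remark 3.** No two-point argument detects this breakdown. Suppose that $P_1$ and $P_2$ are confusable and $\varepsilon<1/2$. Then $P_1\wedge P_2$ has mass at least $1-\eta>0$. By the Cauchy–Schwarz inequality, its barycenter is within Mahalanobis distance $(1-\eta)^{-1/2}$ of both centers. At $\varepsilon=1/3$, two-point lower bounds are therefore at most $\sqrt2$, whereas the minimax bias is infinite.

## 6. Minimax bias and concentration inequalities

Theorem 1 identifies the optimal contamination term in an error bound, including its constant. Put $d=p$ for location and scatter, and $d=pm$ for regression. Let $\hat\theta_n$ be a deepest fit to $n$ independent observations from $P$.

**Corollary 1.** *Let $\mathcal M$ be as in Theorem 1, and let $\varepsilon<1/3$ and $0<\delta<1$. There is an absolute constant $C$ such that, for all $P_0\in\mathcal M$ and $P\in\mathcal P_\varepsilon(P_0)$, with probability at least $1-\delta$,*
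$$
b_D(\hat\theta_n,P_0)\le\frac{\varepsilon}{1-\varepsilon}+C\sqrt{\frac{d+\log(1/\delta)}{n}} .
$$
*Conversely, for every $n$, every estimator $\tilde\theta_n$ and every $\gamma>0$, there are such $P_0$ and $P$ for which $b_D(\tilde\theta_n,P_0)\ge\varepsilon/(1-\varepsilon)-\gamma$ with probability at least $1/3$.*

## 7. The variation gauge at unimodal models

The least favorable distributions above are multimodal. We next show that the gauge bound is not attainable in general even under Huber's assumption of unimodality.

For $\rho>0$, let $\mathcal N_\rho$ consist of the densities $e^{-V(x-\mu)}$ with $V$ even, twice continuously differentiable, and $I\preceq\nabla^2V\preceq(1+\rho)I$. These densities are log-concave and, for small $\rho$, nearly normal. Let $B_\rho(\varepsilon)$ be the minimax value of $\|T(P)-\mu\|$ over $P_0\in\mathcal N_\rho$ and $P\in\mathcal P_\varepsilon(P_0)$. Put
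$$b(\varepsilon)=\Phi^{-1}\Big(\frac1{2(1-\varepsilon)}\Big).$$

**Theorem 4.** *Let $p\ge2$, $\rho>0$ and $\varepsilon<1/2$. The largest distance between the centers of two confusable members of $\mathcal N_\rho$ is $2b(\varepsilon)$, so the gauge bound is $b(\varepsilon)$. However,*
$$
\liminf_{\varepsilon\to0}\frac{B_\rho(\varepsilon)}{b(\varepsilon)}\ge\frac2{\sqrt3},
\qquad\text{while}\qquad
\frac{B_\rho(\varepsilon)}{b(\varepsilon)}\le\sqrt{\frac{2p}{p+1}} .
$$
*In particular, for $p=2$, $B_\rho(\varepsilon)/\varepsilon\to\sqrt{2\pi/3}$, compared with $\sqrt{\pi/2}$ for the univariate median.*

Finally we consider the classical setting of one known elliptical distribution and an affine equivariant functional. Let $P_0$ be uniform on the unit disc of $\mathbb R^2$, with marginal distribution function $F$. The bound of He and Simpson equals the maximum bias of the univariate median,
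$$b_0(\varepsilon)=F^{-1}\Big(\frac1{2(1-\varepsilon)}\Big)\sim\frac{\pi\varepsilon}4 .$$

**Theorem 5.** *With the infimum taken over affine equivariant location functionals,*
$$
\liminf_{\varepsilon\to0}\frac{1}{b_0(\varepsilon)}\,\inf_T\sup_{P\in\mathcal P_\varepsilon(P_0)}\|T(P)\|\ \ge\ \frac4{9-3\sqrt3}>1.05 .
$$

Hence no affine equivariant bivariate median has the maximum bias curve of the univariate median at all unimodal elliptical distributions.

## 8. Concluding remarks

The maximum bias curves of Tukey's median and of the deepest scatter matrix have the same form because they solve the same minimax problem, as does the deepest multivariate regression fit. Once the shape of the central distribution is unknown, a depth loss of $\varepsilon/(1-\varepsilon)$ cannot be avoided. This supports placing the maximum bias in error bounds, as Adrover and Ruiz (2025) propose. The variation gauge, in contrast, can understate the minimax bias by a constant factor near the normal distribution, and by an infinite factor over the centrosymmetric model.

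The exact statements concern the depth bias over whole models. They do not say that depth estimators are optimal at the normal distribution alone, and we have not determined the affine equivariant minimax bias there. Theorem 3 is sharp only up to constants, and Theorem 4 is sharp only in the plane. The estimator in Theorem 2 requires the design distribution and $\varepsilon$.

## Appendix: Proofs

### A1. Proofs in Section 3

**Proof of Lemma 1.** Each depth is an infimum of probabilities of sets that do not depend on the distribution. Hence
$$
(1-\varepsilon)D(\theta,P_0)+\varepsilon\ \ge\ D(\theta,P)\ \ge\ D(\theta_0,P)-\xi\ \ge\ \frac{1-\varepsilon}2-\xi .
$$
Divide by $1-\varepsilon$. ∎

**Proof of Lemma 2.** Let $Q_0$ be the measure whose density is the maximum of the three densities $N(\mu_i,L^2I)$. Since $\|\mu_i-\mu_j\|=1$, any two of these normal distributions are at total variation distance
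$$2\Phi\big(1/(2L)\big)-1\le1/(2L).$$
So $Q_0$ has mass at most $1+1/L$. The measure
$$\frac a2\sum_{j=1}^3N(z_j,\tau^2I)+(1-a)Q_0$$
dominates each $P_i$, which proves the first claim. The second follows from $n_i^t(z_j-\mu_i)=0$ for $j\ne i$.

Since $\sum_in_i=0$, the sum $\sum_in_i^t(\theta-\mu_i)$ does not depend on $\theta$. Evaluating it at the centroid gives
$$
\sum_{i=1}^3n_i^t(\theta-\mu_i)=\sqrt3 .\tag{2}
$$
Some term is therefore at least $1/\sqrt3$. Take $u=n_i$ in the definition of $D_T$ and use the second claim. ∎

**Proof of Lemma 3.**

*Step 1: the informative part.* Let $W$ have the spherical Cauchy distribution on $\mathbb R^p$. Its density is proportional to $(1+\|x\|^2)^{-(p+1)/2}$, and $u^tW$ is standard Cauchy for every unit vector $u$. For $c\in\mathbb R$ and $r>0$,
$$
\begin{aligned}
\Pr(|c+\tau u^tW|\le r)&=\frac1\pi\Big(\arctan\frac{r-c}\tau+\arctan\frac{r+c}\tau\Big)\\
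&=\frac12+\frac1\pi\arctan\frac{r^2-c^2-\tau^2}{2r\tau}.
\end{aligned}\tag{3}
$$
The second equality holds because the sum of the two angles lies in $(0,\pi)$ and has cotangent $(\tau^2+c^2-r^2)/(2r\tau)$.

Let $v_1,v_2,v_3$ be coplanar unit vectors at angles $2\pi/3$. Let $A_j$ be the law of $\pm v_j+\tau W$, with an independent fair sign. For $\{i,j,k\}=\{1,2,3\}$ put
$$
\Gamma_i=\tfrac12(v_jv_j^t+v_kv_k^t)+\tau^2I .
$$
Take $r^2=u^t\Gamma_iu$. The numerators in the last expression of (3) for $c=\pm u^tv_j$ and for $c=\pm u^tv_k$ are opposite, and the denominators agree. Hence
$$
\tfrac12(A_j+A_k)\big(|u^tx|^2\le u^t\Gamma_iu\big)=\tfrac12\qquad\text{for every unit }u.\tag{4}
$$
Also, $\tau\le\sqrt{u^t\Gamma_iu}\le2$.

*Step 2: the common part.* We construct a spherical signed measure $\Lambda$ of total mass $1$ such that
$$
\Lambda(|u^tx|\le r)=\tfrac12\qquad\text{for every unit }u\text{ and every }r\in[\tau,2].\tag{5}
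$$
Fix an even, smooth, compactly supported function $\chi$ equal to $1$ on $[-2,2]$. For $L\ge1$ put $k_L(z)=\chi(z)\varphi(z/L)/L$, where $\varphi$ is the standard normal density. Every Schwartz seminorm of $k_L$ is $O(1/L)$.

Define $\sigma_L$ on $\mathbb R^p$ through its Fourier transform, $\hat\sigma_L(\zeta)=\hat k_L(\|\zeta\|)$. Radial extension maps even Schwartz functions on $\mathbb R$ continuously into the Schwartz space of $\mathbb R^p$. Thus $\sigma_L$ is real and radial, and
$$
|\sigma_L(x)|\le CL^{-1}(1+\|x\|)^{-p-1},\qquad s_L:=\int\sigma_L=O(1/L),
$$
with $C$ independent of $L$.

Every one-dimensional marginal of $\sigma_L$ has Fourier transform $\hat k_L$, so it equals $k_L$. On $[-2,2]$ it therefore agrees with the marginal density of $N(0,L^2I)$. Let $U_\tau$ be the uniform distribution on the ball of radius $\tau$ about $0$. For large $L$, the measure
$$
\Lambda=\frac12U_\tau+\frac{N(0,L^2I)-\sigma_L(x)\,dx}{2(1-s_L)}
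$$
has mass $1$ and satisfies (5).

*Step 3: the three distributions.* Put
$$
P_i=\frac a2(A_j+A_k)+(1-a)\Lambda,\qquad Q=\frac a2(A_1+A_2+A_3)+(1-a)\Lambda .
$$
The density of each $A_j$ is at least a positive multiple of $(1+\|x\|)^{-p-1}$. For large $L$ it absorbs the negative part of $\Lambda$, so each $P_i$ is a probability distribution. By (4) and (5), $P_i\in\mathcal M_S$ with parameter $\Gamma_i$. The $P_i$ are rotations of one another, $Q\ge P_i$, and $Q$ has mass $1+a/2$.

Let $w_i$ be a unit vector perpendicular to $v_i$ in the same plane. Then $\sum_iv_iv_i^t=\sum_iw_iw_i^t$. Given $\Gamma$, some $i$ must therefore satisfy
$$v_i^t\Gamma v_i\ge\tfrac12\qquad\text{or}\qquad w_i^t\Gamma w_i\le\tfrac12 .$$
Accordingly, $D_S(\Gamma,P_i)$ is at most $P_i(|v_i^tx|\ge1/\sqrt2)$ or $P_i(|w_i^tx|\le1/\sqrt2)$. By (5), $\Lambda$ gives mass $1/2$ to either event.

For $j\ne i$ we have $|v_i^tv_j|=1/2$ and $|w_i^tv_j|=\sqrt3/2$. Both differ from $1/\sqrt2$ by more than $1/7$. Under $A_j$, either event therefore requires a standard Cauchy variable to exceed $1/(7\tau)$ in absolute value. This has probability at most $14\tau/\pi<5\tau$. ∎

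**Proof of Lemma 4.** Let $Z$ have the distribution $P_i$ of (1) on $\mathbb R^m$, independently of $X\sim G$. Let $H_i$ be the law of $(X,Y)$ with $Y=X_1Z$. Since $X_1\ne0$ almost surely, $H_i\in\mathcal M_{MR}(G)$ with parameter $B_i=e_1\mu_i^t$. If $X_1\equiv1$, the errors are independent of $X$. The domination statement follows from Lemma 2.

Given $B$, put $b_i=(B-B_i)n_i$. From $\sum_in_i=0$ and (2) at $\theta=0$ we get $\sum_ib_i=\sqrt3\,e_1$. Choose $i$ with $\|b_i\|\ge1/\sqrt3$ and take $U=b_in_i^t$. Then
$$
\langle U^tX,\,Y-B^tX\rangle=(b_i^tX)\big(X_1n_i^t(Z-\mu_i)-b_i^tX\big).
$$
Conditioning on $X$ and using Lemma 2 gives
$$
D_{MR}(B,H_i)\le\frac{1-a}2+\sup_{\|b\|=1}E\,\Phi\Big(-\frac{|b^tX|}{\sqrt3\,\tau|X_1|}\Big).
$$
The expectation is continuous in $b$ and decreases to $0$ as $\tau\downarrow0$. By Dini's theorem the supremum tends to $0$. Choose $\tau$ so that it is at most $\gamma$. ∎

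**Proof of Theorem 1.** The upper bound follows from Lemma 1 with $\xi=0$ and from $b_D\le1/2$.

For the lower bound, fix $0<a<\min\{2\eta,1\}$ and $\gamma>0$. Apply Lemma 2, 3 or 4, with $\tau$ small and with $L$ so large that $a/2+1/L\le\eta$. We obtain three confusable members of $\mathcal M$ such that every parameter value has depth bias at least $a/2-\gamma$ at one of them.

Let $P$ lie in all three neighborhoods. Applying this property to the value $T(P)$ gives $B_D(T,\varepsilon,\mathcal M)\ge a/2-\gamma$. Let $\gamma\downarrow0$ and $a\uparrow\min\{2\eta,1\}$. ∎

**Proof of Remark 2.** Within total variation distance $\varepsilon$, depths change by at most $\varepsilon$. A deepest point of $P$ therefore has $P_0$-depth at least $1/2-2\varepsilon$.

For the converse, let $z_1,\dots,z_4$ be the vertices of a regular tetrahedron of height $h$. Take $0<a<\min\{4\varepsilon,1\}$ and
$$
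P=\frac a4\sum_{j=1}^4N(z_j,\tau^2I)+(1-a)N(0,L^2I).
$$
For each $i$, label the other indices $j,k,l$. Obtain $P_i$ from $P$ by replacing the mean $z_i$ with $z_j+z_k-z_l$, and the mean $0$ with $(z_j+z_k)/2$. Then $P_i\in\mathcal M_L$. Its total variation distance from $P$ is at most $a/4+O(1/L)$, which is below $\varepsilon$ for large $L$.

All component means of $P_i$ lie in the plane of the facet opposite $z_i$. The signed distances of any $\theta$ along the four inward facet normals add up to $h$, so one of them is at least $h/4$. For that $i$, $b_D(\theta,P_i)\ge a/2-\Phi(-h/(4\tau))$. Let $\tau\downarrow0$ and $a\uparrow\min\{4\varepsilon,1\}$. ∎

### A2. Proofs in Section 4

**Proof of Theorem 2.**

*Upper bound.* Let $P\in\mathcal P_\varepsilon(P_0)$ with $P_0\in\mathcal M_R(G)$, and put $Q=P/(1-\varepsilon)$. Write $G(dx)Q_x(dy)$ for the part of $Q$ whose design marginal is absolutely continuous with respect to $G$. For $G$-almost every $x$, the finite measure $Q_x$ dominates the conditional law $P_{0,x}$.

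Obtain $R_x$ from $Q_x$ by removing its lowest mass $1/2$ and its highest mass $1/2$, splitting atoms if necessary. The measure $R=G(dx)R_x(dy)$ has mass $|R|\le\eta$. Define
$$
S=\big\{\beta:\ Q_x(y\le x^t\beta)\ge\tfrac12\ \text{ and }\ Q_x(y\ge x^t\beta)\ge\tfrac12\ \text{ for }G\text{-a.e. }x\big\}.
$$
Both $R$ and $S$ depend only on $P$, $G$ and $\varepsilon$, and $\beta_0\in S$.

The conditions defining $S$ confine $x^t\beta$ to a compact interval that depends on $x$. Hence $S$ is closed and convex. It contains no ray, since the direction $u$ of a ray would satisfy $x^tu=0$ almost everywhere. So $S$ is compact.

For $\beta,\theta\in S$ put
$$E(\beta,\theta)=\{(x,y):\ x^t(\beta-\theta)\,(y-x^t\theta)>0\}.$$
Fix $\theta\in S$ and write $s=x^t\theta$. If $s>x^t\beta_0$, then $P_{0,x}(y\le s)\ge1/2$ and
$$
P_{0,x}(y\ge s)\ \ge\ 1-Q_x(y<s)\ \ge\ \tfrac12-R_x(y<s).
$$
The last inequality holds because the highest mass $1/2$ of $Q_x$ lies in $[s,\infty)$. The case $s<x^t\beta_0$ is symmetric. If $s=x^t\beta_0$, both probabilities are at least $1/2$. Integrating the smaller of the two probabilities over $x$ gives
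$$
b_D(\theta,P_0)\le R\big(E(\beta_0,\theta)\big).\tag{6}
$$

It remains to find $\theta\in S$ with $R(E(\beta,\theta))\le p|R|/(p+1)$ for all $\beta\in S$. Suppose there is none. Then the sets
$$O_\beta=\{\theta\in S:\ R(E(\beta,\theta))>p|R|/(p+1)\}$$
cover $S$, and they are relatively open by Fatou's lemma.

Take a finite subcover $(O_{\beta_i})$ and a subordinate partition of unity $(\lambda_i)$. By Brouwer's theorem, the map $\theta\mapsto\sum_i\lambda_i(\theta)\beta_i$ has a fixed point $\theta$. By Carathéodory's theorem, $\theta$ is a convex combination of $k\le p+1$ points $\beta_i$ with $\theta\in O_{\beta_i}$.

For each $x$, the same convex combination of the numbers $x^t(\beta_i-\theta)$ is zero. So no $(x,y)$ belongs to all $k$ sets $E(\beta_i,\theta)$, and
$$
\sum_{i=1}^kR\big(E(\beta_i,\theta)\big)\le(k-1)|R|\le\frac{kp}{p+1}|R| .
$$
This contradicts $\theta\in O_{\beta_i}$ for all $i$. The required point therefore exists. Take it as $T(P)$ and apply (6).

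*Lower bound.* Fix $\gamma>0$. Say that $\beta$ *opposes* $\theta$ if $Z^p$ lies strictly between $X^t\theta$ and $X^t\beta$ with probability greater than $p/(p+1)-\gamma$.

We first show that every $\theta$ is opposed by some $\beta$. The monic polynomial $r=Z^p-X^t\theta$ changes sign at most $p$ times on $[0,1]$. If it changes sign $p$ times, reverse its sign on the shortest of the $p+1$ resulting intervals. In either case we obtain a sign pattern with at most $p-1$ changes, which is the sign pattern of some polynomial $X^tu$. Thus $r\,X^tu>0$ with probability at least $p/(p+1)$. It follows that $\theta+su$ opposes $\theta$ for large $s$.

The opposing vectors can be taken from a bounded set. By compactness of the unit sphere, there is $K$ such that $G(|X^tb|>1)>1-\gamma/2$ whenever $\|b\|\ge K$. If $\|\theta\|\ge K$, then $-K\theta/\|\theta\|$ opposes $\theta$. For $\|\theta\|\le K$ finitely many vectors suffice, because each $\beta$ opposes an open set.

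Choose $L>1$ larger than $|x^t\beta|$ for all these $\beta$ and all design points $x$. Let $Q$ have design $G$ and conditional measure
$$
Q_x=\tfrac12\delta_{-L}+\eta\,\delta_{z^p}+\tfrac12\delta_L .
$$
Its mass is $1+\eta$. For each of the vectors $\beta$, obtain $P_\beta\le Q$ by removing conditional mass $\eta$ from $L$ when $z^p>x^t\beta$, and from $-L$ otherwise. This is possible because $\eta\le1/2$. Almost surely, $P_\beta$ has conditional mass exactly $1/2$ on each side of $x^t\beta$. So $P_\beta\in\mathcal M_R(G)$, and $P=(1-\varepsilon)Q$ lies in all their neighborhoods.

Let $\beta$ oppose $\theta=T(P)$, and use the direction $u=\theta-\beta$ in the depth. The conditional $P_\beta$-probability of $\{x^tu\,(y-x^t\theta)\ge0\}$ is almost surely at most $1/2$. It is at most $1/2-\eta$ when $z^p$ lies strictly between the two fits. Hence
$$b_D(\theta,P_\beta)\ge\eta\Big(\frac p{p+1}-\gamma\Big).$$
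Let $\gamma\downarrow0$. ∎

### A3. Proofs in Sections 5 and 6

**Proof of Theorem 3.** Write $\sigma^2(u)=u^t\Sigma(P_0)u$. The Mahalanobis bias of $\theta$ equals $\sup_{u\ne0}u^t(\theta-\mu)/\sigma(u)$. By symmetry and Chebyshev's inequality,
$$
P_0\big(u^t(X-\mu)\ge s\big)\le\frac{\sigma^2(u)}{2s^2},\qquad s>0.\tag{7}
$$

*Upper bound.* By Lemma 1, Tukey's median has $P_0$-depth at least $1/2-\eta$. By (7), its Mahalanobis bias is at most
$$(1-2\eta)^{-1/2}=\sqrt{(1-\varepsilon)/(1-3\varepsilon)}.$$
This proves the upper bound for $\varepsilon\ge1/9$.

For $\varepsilon<1/9$ we have $\eta<1/8$. Let $T(P)$ be the center $\mu_1$ of any $P_1\in\mathcal M_L^2$ whose neighborhood contains $P$. The total variation distance between $P_0$ and $P_1$ is at most $\eta$. So the quantile functions $q_0,q_1$ of $u^tX$ under these laws satisfy $q_1(v)\le q_0(v+\eta)$. By symmetry,
$$
u^t(\mu_1-\mu)=2\int_{1/4}^{3/4}(q_1-q_0)\le2\int_{1/4}^{3/4}\big(q_0(v+\eta)-q_0(v)\big)dv\le2\eta\big(q_0(\tfrac78)-q_0(\tfrac14)\big).
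$$
By (7), the last expression is at most $2\eta(2+\sqrt2)\sigma(u)\le8\varepsilon\,\sigma(u)$.

*Lower bound.* For $\varepsilon\le1/5$, use the distributions $N(\pm b(\varepsilon)e_1,I)$, with $b(\varepsilon)$ as in Section 7. The maximum of their densities has integral $2\Phi(b(\varepsilon))=1+\eta$, so they are confusable. Therefore
$$B^*(\varepsilon)\ge b(\varepsilon)\ge\varepsilon\ge\frac{\varepsilon}{4\sqrt{1-3\varepsilon}}.$$

For $1/5\le\varepsilon<1/3$, use (1) with $L=4$ and $a=4\eta-1\in[0,1)$. Then $1+a/2+(1-a)/4=1+\eta$, so the three distributions are confusable. By Lemma 2, every $\theta$ has Mahalanobis bias at least
$$\big(3\{a\tau^2+16(1-a)\}\big)^{-1/2}$$
at one of them. Letting $\tau\downarrow0$ gives
$$
B^*(\varepsilon)\ge\sqrt{\frac{1-\varepsilon}{96(1-3\varepsilon)}}\ge\frac1{12\sqrt{1-3\varepsilon}}\ge\frac{\varepsilon}{4\sqrt{1-3\varepsilon}} .
$$

For $\varepsilon\ge1/3$, take $a=1$. The dominating mass is $3/2\le1+\eta$, and the bias is at least $1/(\sqrt3\,\tau)$ for every $\tau>0$. ∎

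**Proof of Corollary 1.** The sets defining the location and scatter depths are halfspaces, slabs and exteriors of slabs. These classes have VC dimension $O(p)$. The sets defining $D_{MR}$ are given by the sign of a polynomial of degree two in the $2pm$ parameters $(U,B)$. Their VC dimension is $O(pm)$ (Goldberg and Jerrum, 1995).

For a class of VC dimension $v$, empirical and true probabilities differ uniformly by at most $C'\sqrt{(v+\log(1/\delta))/n}$ with probability at least $1-\delta$, where $C'$ is an absolute constant (Devroye and Lugosi, 2001). Call this bound $\Delta$. On that event, $D(\hat\theta_n,P)\ge D(\theta_0,P)-2\Delta$, and Lemma 1 gives $b_D(\hat\theta_n,P_0)\le\eta+3\Delta$.

For the converse, sample from the common contaminated distribution in the proof of Theorem 1. Every value of $\tilde\theta_n$ has depth bias at least $\eta-\gamma$ at one of three central distributions. One of these three events has probability at least $1/3$. ∎

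### A4. Proofs in Section 7

In both proofs, $v_1,v_2,v_3$ are coplanar unit vectors at angles $2\pi/3$. Since they sum to zero,
$$
\max_i\|\theta-sv_i\|\ge s\qquad\text{for all }\theta\text{ and all }s>0.\tag{8}
$$

**Proof of Theorem 4.** Let $\varphi_p$ be the standard normal density on $\mathbb R^p$. A centered member of $\mathcal N_\rho$ is $\varphi_p$ times an even log-concave function. Marginals of log-concave functions are log-concave, by Prékopa's theorem. So each one-dimensional marginal is $\varphi$ times an even function that is nonincreasing on $[0,\infty)$. Therefore
$$P_0\big(u^t(X-\mu)\le s\big)\ge\Phi(s)\qquad\text{for }s\ge0\text{ and }\|u\|=1.$$

Suppose two confusable members have centers $2s$ apart. Splitting the space along the bisecting hyperplane gives $2\Phi(s)\le1+\eta$, that is, $s\le b(\varepsilon)$. Normal distributions give equality.

The set of centers compatible with a given $P$ thus has diameter at most $2b(\varepsilon)$. By Jung's theorem it lies in a ball of radius $b(\varepsilon)\sqrt{2p/(p+1)}$. Taking $T(P)$ to be the center of this ball proves the upper bound.

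For the lower bound, put $t_i(x)=v_i^tx$ and let $M(x)$ be the median of $t_1,t_2,t_3$. The function $M$ is odd, and $\sum_i|t_i-M|=\frac12\sum_{i<j}|t_i-t_j|$. With expectations under $\varphi_p$, symmetry gives
$$
\kappa:=E|t_i-M|=\tfrac12E|t_1-t_2|=\frac{\sqrt3}2\sqrt{\frac2\pi}.
$$
The functions $h_i=\kappa-|t_i-M|$ are even, have mean zero, and satisfy $t_i+h_i\le\kappa+M$.

Fix $\gamma>0$. Choose even, smooth, compactly supported functions $g_i$ with $Eg_i=0$ and $E|g_i-h_i|\le\gamma$. For small $s>0$,
$$
f_i(x)=\varphi_p(x-sv_i)\{1+s\,g_i(x-sv_i)\}
$$
is a density that is centrosymmetric about $sv_i$. In $L^1$ we have $f_i=\varphi_p\{1+s(t_i+g_i)\}+o(s)$. Since $EM=0$,
$$
\int\max_if_i\le1+s(\kappa+3\gamma)+o(s).
$$
With $s=\eta/(\kappa+4\gamma)$, the three densities are confusable for small $\varepsilon$.

For some constant $C$, the Hessian of $-\log f_i$ lies between $(1-Cs)I$ and $(1+Cs)I$. Multiply the random vectors by $\sqrt{1-Cs}$. This preserves confusability and, for small $s$, puts their laws in $\mathcal N_\rho$. By (8), $B_\rho(\varepsilon)\ge s\sqrt{1-Cs}$. Since $b(\varepsilon)\sim\eta\sqrt{\pi/2}$,
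$$
\liminf_{\varepsilon\to0}\frac{B_\rho(\varepsilon)}{b(\varepsilon)}\ge\frac{\sqrt{2/\pi}}{\kappa+4\gamma}.
$$
Let $\gamma\downarrow0$. ∎

**Proof of Theorem 5.** For small $s>0$ put
$$
A_i=\exp\Big\{-\frac s{\sqrt3}(2v_iv_i^t-I)\Big\},\qquad E_i=\{sv_i+A_ix:\ \|x\|\le1\}.
$$
The exponent has trace zero, so each ellipse $E_i$ has area $\pi$. Let $v_1,v_2,v_3$ have polar angles $\omega_1=0$, $\omega_2=2\pi/3$ and $\omega_3=-2\pi/3$. Put $t_i=\cos(\omega-\omega_i)$. Uniformly in $\omega$, the radial function of $E_i$ is
$$
1+s\,h_i(\omega)+O(s^2),\qquad h_i=t_i-\frac{2t_i^2-1}{\sqrt3}.
$$
The union of the three ellipses therefore has area $\pi+s\int_0^{2\pi}\max_ih_i\,d\omega+O(s^2)$.

Since $t_1+t_2+t_3=0$, for distinct $i,j,k$ we have
$$h_i-h_j=(t_i-t_j)\Big(1+\frac{2t_k}{\sqrt3}\Big).$$
For $0\le\omega\le\pi/3$ this gives $h_2\ge h_3$. With $\vartheta=\pi/3-\omega$, it also gives $h_2-h_1=\sin\vartheta\,(2\cos\vartheta-\sqrt3)$. Hence
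$$
\begin{aligned}
\int_0^{\pi/3}\max_ih_i\,d\omega
&=\int_0^{\pi/3}\Big(\cos\omega-\frac{\cos2\omega}{\sqrt3}\Big)d\omega+\int_0^{\pi/6}\sin\vartheta\,(2\cos\vartheta-\sqrt3)\,d\vartheta\\
&=\Big(\frac{\sqrt3}2-\frac14\Big)+\Big(\frac74-\sqrt3\Big)=\frac{3-\sqrt3}2 .
\end{aligned}
$$
By symmetry, the integral over the whole circle is six times this, namely $9-3\sqrt3$.

The uniform distributions on the $E_i$ are thus dominated by a measure of mass $1+s(9-3\sqrt3)/\pi+O(s^2)$. They have a common contaminated version $P$ for some
$$s=\frac{\pi\varepsilon}{9-3\sqrt3}\,(1+o(1)),$$
and this $s$ does not depend on $T$.

By affine equivariance, the maximum bias of $T$ at $P_0$ is at least $\|A_i^{-1}(T(P)-sv_i)\|$ for each $i$. By (8), one of these norms is at least $se^{-s/\sqrt3}$. Dividing by $b_0(\varepsilon)\sim\pi\varepsilon/4$ completes the proof. ∎
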